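\documentclass[10pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\dr}{\,\mathrm{d}r}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\norm}[1]{\lVert #1\rVert}

\numberwithin{equation}{section}

\title{A direct proof of optimality conditions for an evolution equation
with non-smooth dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

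\begin{document}
\maketitle

\begin{abstract}
Geiger and Wachsmuth used smoothing to derive an optimality system for the
control of a viscous evolution equation with $L^1$-dissipation. We give a short
proof that needs no smoothing, no compactness, and no differentiability of the
solution map. The adjoint variables are read off from the optimal control, and
all complementarity and sign conditions follow from one inequality. This also
shows that the adjoint variables are unique, and it yields conditions that had
been left open. One regularity claim of the original theorem fails under its
hypotheses, and we determine exactly when it holds.
\end{abstract}

{\small
\noindent{\bf Keywords:} optimal control, non-smooth dissipation, optimality
system, needle variations.

\medskip
\noindent{\bf AMS subject classification:} 49K20, 49K21, 49J40.
}

\section{Introduction}

Fix a bounded Lipschitz domain $\Omega\subset\R^d$, $d\in\N$, a time interval
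$I=(0,T)$, and a viscosity $\sigma>0$. This note concerns the optimal control of
\begin{equation}\label{eq:state}
0\in\partial|\dot z|-\Delta z-\sigma\Delta\dot z-g
\quad\text{in } I\times\Omega,\qquad z(0)=0,
\end{equation}
with control $g$ and homogeneous Dirichlet conditions for the state $z$.
Geiger and Wachsmuth \cite[Theorem 5.10]{GW} obtained a first-order optimality
system for this problem, building on the study of the case $\sigma=0$ in
\cite{SWW}. They smooth the absolute value, differentiate the smoothed solution
map, and approximate a given local solution by solutions of penalized problems.
They then bound the adjoint variables of these problems and pass to the limit.
Our aim is to reach their optimality system without any of these steps.

There is an established alternative to smoothing, which goes back to Mignot
\cite{Mignot} and uses directional derivatives of the solution map. Betz
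\cite{Betz19,Betz23a,Betz23b} developed it for viscous evolutions, written as
ordinary differential equations with a Lipschitz continuous and directionally
differentiable right-hand side. For \eqref{eq:state}, this requires the
directional derivative of the solution map of an elliptic variational inequality
of the second kind. The usual criterion for its existence, polyhedricity, fails
here \cite{CW}, and the weak differentiability result of \cite{DM} needs
structural assumptions on the active set. See \cite{Christof} for the general
theory.

The argument closest to ours is the proof of \cite[Lemma 3.4]{Betz23b}, which
treats a finite-dimensional, directionally differentiable system. We use two of
its devices. The multiplier is obtained from a Lipschitz estimate, as also in
\cite[Section 6]{W}, and variations are built by prescribing the driving force
and solving for the control. The new step is Lemma~\ref{lem:key}, which works
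with difference quotients that need not converge. It combines variations on
short time intervals, familiar from Pontryagin's maximum principle, with the
$L^1$-estimate of Brezis and Strauss \cite{BS}. We prove the required case of
that estimate in Section~\ref{sec:problem}.

The optimality system is Theorem~\ref{thm:main}. It contains every assertion of
\cite[Theorem 5.10]{GW}, with one unavoidable correction. The regularity
$u\in W^{1,p}(I,H^{-1}(\Omega))$ of the adjoint variable $u$ is claimed there
for all $p\in(1,\infty)$. We show that it holds if and only if the derivative of
the distributed cost at the optimal state is $p$-integrable in time. This is
automatic for $p\le2$ and can fail for $p>2$, see Remark~\ref{rem:p}.

\subsubsection*{Notation and function spaces}

As in \cite{GW}, we write $H:=L^2(\Omega)$ and $V:=H^1_0(\Omega)$, with
$\norm{v}_V:=\norm{\nabla v}_{L^2(\Omega)}$ and
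$V\hookrightarrow H\hookrightarrow V^*$. The pairing of $V^*$ and $V$ is
$\langle\cdot,\cdot\rangle$. Thus $\langle\Delta v,w\rangle=-(v,w)_V$, and
$\Delta\colon V\to V^*$ is an isometry. The characteristic function of a set
$E$ is $\chi_E$. We abbreviate
\[
U:=H^1_\star(I,H):=\{g\in H^1(I,H)\mid g(0)=0\},\qquad X:=L^1(I,V^*).
\]
Both $U$ and $L^\infty(I\times\Omega)$ are continuously and densely embedded in
$X$, and $X^*=L^\infty(I,V)$. By Pettis' theorem, a measurable function
$I\to V^*$ with values in $H$ is also measurable as a function $I\to H$.

We use three textbook facts on Sobolev functions
\cite[Lemmas 7.6, 7.7 and Theorem 8.8]{GT}. Absolute values and truncations of
functions in $V$ belong to $V$ and obey the chain rule. If
$w\in H^1_{\mathrm{loc}}(\Omega)$, then $\nabla w=0$ a.e.\ on $\{w=0\}$. If
$v\in V$ and $\Delta v\in H$, then $v\in H^2_{\mathrm{loc}}(\Omega)$.

\section{The non-smooth optimal control problem}\label{sec:problem}

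For $w\in V$, let $\partial|w|\subset V^*$ be the subdifferential of
$\norm{\cdot}_{L^1(\Omega)}\colon V\to\R$ at $w$. Its elements are those
$\lambda$ for which $\langle\lambda,v\rangle\le\norm{v}_{L^1(\Omega)}$ for all
$v\in V$, with equality at $v=w$. Since $V$ is dense in $L^1(\Omega)$, this means
\begin{equation}\label{eq:subdiff}
\partial|w|=\{\lambda\in L^\infty(\Omega)\mid
|\lambda|\le1\text{ and }\lambda w=|w|\text{ a.e.\ in }\Omega\}.
\end{equation}

\begin{definition}
Given $g\in X$, a solution of \eqref{eq:state} is a function $z\in W^{1,1}(I,V)$
with $z(0)=0$ and $g+\Delta z+\sigma\Delta\dot z\in\partial|\dot z|$ a.e.\ on $I$.
\end{definition}

For $f\in V^*$, let $R(f)\in V$ be the minimizer of the strictly convex,
continuous, and coercive functional
$w\mapsto\frac\sigma2\norm{w}_V^2+\norm{w}_{L^1(\Omega)}-\langle f,w\rangle$.
Then $R(0)=0$, and
\begin{equation}\label{eq:R}
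w=R(f)\quad\Longleftrightarrow\quad f+\sigma\Delta w\in\partial|w|.
\end{equation}
Hence \eqref{eq:state} is the initial value problem
\begin{equation}\label{eq:ode}
\dot z=R(g+\Delta z),\qquad z(0)=0.
\end{equation}

\begin{lemma}\label{lem:R}
Let $f,k\in V^*$ and $v:=R(f+k)-R(f)$. Then
\begin{equation}\label{eq:mono}
\sigma\norm{v}_V^2\le\langle k,v\rangle,
\end{equation}
so $R$ is Lipschitz continuous with constant $1/\sigma$. If
$k\in L^\infty(\Omega)$ and $|k|\le1$, then $\Delta v\in H$ and
\begin{equation}\label{eq:L1}
\sigma^2\norm{\Delta v}_H^2\le6\norm{k}_{L^1(\Omega)}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:R}, $\mu:=k+\sigma\Delta v$ is the difference of an element of
$\partial|R(f+k)|$ and an element of $\partial|R(f)|$. So \eqref{eq:subdiff}
gives $|\mu|\le2$ and $\mu v\ge0$ a.e., and $\langle\mu,v\rangle\ge0$ is
\eqref{eq:mono}.

Now let $|k|\le1$. The function $\psi_\eps:=\max\{-1,\min\{1,v/\eps\}\}\in V$
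satisfies $\langle\Delta v,\psi_\eps\rangle\le0$, that is,
$\int_\Omega\mu\psi_\eps\dx\le\int_\Omega k\psi_\eps\dx$. Letting
$\eps\searrow0$ gives
\[
\int_{\{v\ne0\}}|\mu|\dx\le\int_{\{v\ne0\}}|k|\dx .
\]
Since $\sigma\Delta v=\mu-k$ is bounded, $v\in H^2_{\mathrm{loc}}(\Omega)$. The
first, and hence also the second, derivatives of $v$ vanish a.e.\ on $\{v=0\}$,
so $\mu=k$ there. Therefore $\norm{\mu}_{L^1(\Omega)}\le\norm{k}_{L^1(\Omega)}$
and
\[
\sigma^2\norm{\Delta v}_H^2
\le\norm{\mu-k}_{L^\infty(\Omega)}\norm{\mu-k}_{L^1(\Omega)}
\le3\cdot2\norm{k}_{L^1(\Omega)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:S}
For each $g\in X$, \eqref{eq:state} has exactly one solution $\Sol(g)$, which
lies in $H^1(I,V)$ if $g\in U$. With $L:=\sigma^{-1}e^{T/\sigma}$,
\begin{equation}\label{eq:lip}
\norm{\Sol(g_1)-\Sol(g_2)}_{C(\bar I,V)}\le L\norm{g_1-g_2}_X
\qquad\forall g_1,g_2\in X.
\end{equation}
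\end{lemma}

\begin{proof}
By Lemma~\ref{lem:R}, the map $z\mapsto\int_0^{\,\cdot}R(g+\Delta z)\dr$ is a
contraction on $C(\bar I,V)$ for the norm $\max_te^{-2t/\sigma}\norm{z(t)}_V$.
Its fixed point is the solution of \eqref{eq:ode}, and
$\sigma\norm{\dot z}_V\le\norm{g}_{V^*}+\norm{z}_V$ gives the regularity. For
$z_i:=\Sol(g_i)$ we have
$\sigma\norm{z_1(t)-z_2(t)}_V\le\norm{g_1-g_2}_X+\int_0^t\norm{z_1-z_2}_V\dr$,
and Gronwall's inequality yields \eqref{eq:lip}.
\end{proof}

Let $j_1\colon L^2(I,V)\to\R$ and $j_2\colon V\to\R$ be Fr\'echet
differentiable. We regard $j_1'(z)$ as an element of $L^2(I,V^*)$. The function
$j(z):=j_1(z)+j_2(z(T))$ is Fr\'echet differentiable on $C(\bar I,V)$, and the
control problem of \cite{GW} reads
\begin{equation}\label{eq:P}\tag{P}
\min\ J(z,g):=j(z)+\frac12\norm{g}_U^2
\qquad\text{subject to}\quad g\in U,\quad z=\Sol(g).
\end{equation}
A feasible pair $(\bar z,\bar g)$ is a local solution if
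$J(\bar z,\bar g)\le J(\Sol(g),g)$ for all $g$ in a neighborhood of $\bar g$
in~$U$.

\section{Optimality system}

From now on, $(\bar z,\bar g)$ is a local solution of \eqref{eq:P}. We put
\[
\bar f:=\bar g+\Delta\bar z,\qquad
\bar\lambda:=\bar f+\sigma\Delta\dot{\bar z},\qquad
M:=L\norm{j'(\bar z)}_{C(\bar I,V)^*},
\]
so that $\dot{\bar z}=R(\bar f)$ and $\bar\lambda\in\partial|\dot{\bar z}|$
a.e.\ on $I$. Local optimality, the differentiability of $j$, and \eqref{eq:lip}
give, as $h\to0$ in $U$,
\begin{equation}\label{eq:opt}
0\le j'(\bar z)\bigl(\Sol(\bar g+h)-\bar z\bigr)+(\bar g,h)_U
+\frac12\norm{h}_U^2+o(\norm{h}_X).
\end{equation}

\subsection{The adjoint variables}

\begin{lemma}\label{lem:xi}
There is exactly one $\xi\in L^\infty(I,V)$ with
\begin{equation}\label{eq:xi}
(\xi,h)_{L^2(I,H)}+(\bar g,h)_U=0\qquad\forall h\in U.
\end{equation}
It satisfies $\norm{\xi}_{L^\infty(I,V)}\le M$.
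\end{lemma}

\begin{proof}
Replace $h$ by $\pm sh$ in \eqref{eq:opt}, use \eqref{eq:lip}, divide by $s$,
and let $s\searrow0$. This gives $|(\bar g,h)_U|\le M\norm{h}_X$ for all
$h\in U$. By density, $-(\bar g,\cdot)_U$ extends uniquely to an element $\xi$
of $X^*=L^\infty(I,V)$, of norm at most $M$.
\end{proof}

We define the other two adjoint variables, $u\in H^1(I,V^*)$ and
$q\in L^\infty(I,V^*)$, by
\begin{equation}\label{eq:u}
u(t):=j_2'(\bar z(T))+\int_t^T\bigl(\Delta\xi+j_1'(\bar z)\bigr)\dr,
\qquad q:=u+\sigma\Delta\xi.
\end{equation}

\subsection{An inequality for difference quotients}

For $k\in X$ and $s>0$ let
\[
v_s:=\frac{R(\bar f+sk)-R(\bar f)}{s}\in L^1(I,V),\qquad
\Phi_s(k):=\int_I\langle u,v_s\rangle-\langle k,\xi\rangle\dt,
\]
where $R$ acts pointwise in time.

\begin{lemma}\label{lem:key}
For every $k\in X$ we have $\liminf_{s\searrow0}\Phi_s(k)\ge0$.
\end{lemma}

\begin{proof}
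\emph{Step 1: the control belonging to $k$.}
Put $\zeta_s(t):=\int_0^tv_s\dr$ and $e_s:=k-\Delta\zeta_s\in X$. The functions
$z:=\bar z+s\zeta_s$ and $g:=\bar g+se_s$ satisfy $g+\Delta z=\bar f+sk$ and
$\dot z=R(\bar f+sk)$. By \eqref{eq:ode},
\[
\Sol(\bar g+se_s)=\bar z+s\zeta_s .
\]
Integration by parts and \eqref{eq:u} give
$\int_I\langle u,v_s\rangle\dt
=j'(\bar z)\zeta_s+\int_I\langle\Delta\zeta_s,\xi\rangle\dt$. Hence
\begin{equation}\label{eq:Phi}
\Phi_s(k)=j'(\bar z)\frac{\Sol(\bar g+se_s)-\bar z}{s}
-\int_I\langle e_s,\xi\rangle\dt .
\end{equation}
Since $e_s$ need not lie in $U$, we compare it with a family $h_s\in U$ that is
bounded in $X$ and satisfies $sh_s\to0$ in $U$. Replacing $e_s$ by $h_s$ changes
the right-hand side of \eqref{eq:Phi} by at most $2M\norm{h_s-e_s}_X$. So
\eqref{eq:opt} with $h=sh_s$ and \eqref{eq:xi} imply
\begin{equation}\label{eq:compare}
\Phi_s(k)\ge-2M\norm{h_s-e_s}_X-\frac s2\norm{h_s}_U^2+o(1)
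\qquad\text{as }s\searrow0.
\end{equation}

\emph{Step 2: bounded $k$ on a short interval.}
Let $k\in L^\infty(I\times\Omega)$ satisfy $|k|\le\kappa$ and vanish for $t$
outside an interval $(a,a+\tau)\subset I$ with $\tau\le1$. Constants $C$ may
depend on $\kappa$ but not on $k$, $a$, $\tau$, $s$. The function $v_s$ vanishes
outside the same interval. For $s\kappa\le1$, Lemma~\ref{lem:R} applied to
$sk(t)$ gives $\norm{v_s(t)}_V\le C$ and $\norm{\Delta v_s(t)}_H\le Cs^{-1/2}$.
Thus
\[
\norm{\zeta_s}_{C(\bar I,V)}\le C\tau,\qquad
\norm{\Delta\zeta_s(T)}_H\le C\tau s^{-1/2}.
\]
The function $\zeta_s$ moves from $0$ to its final value in time $\tau$. We let
the control follow in the longer time $\sqrt\tau$. Fix $h\in U$ and set
\[
\theta(t):=\min\Bigl\{1,\frac{(t-a)^+}{\sqrt\tau}\Bigr\},\qquad
h_s:=h-\theta\,\Delta\zeta_s(T)\in U.
\]
Then $h_s-e_s=h-k+\Delta\bigl(\zeta_s-\theta\zeta_s(T)\bigr)$, and the last term
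vanishes outside $(a,a+\sqrt\tau)$. Moreover,
$\norm{\theta}_{H^1(I)}^2\le T+\tau^{-1/2}$. Consequently, with $C$ independent
of $h$,
\[
\norm{h_s-e_s}_X\le\norm{h-k}_X+C\tau^{3/2},\qquad
s\norm{h_s}_U^2\le2s\norm{h}_U^2+C\tau^{3/2}.
\]
In particular $sh_s\to0$ in $U$, and $\norm{h_s}_X\le\norm{h}_X+C\tau$, so
\eqref{eq:compare} applies. Letting first $s\searrow0$ and then $h\to k$ in $X$,
we find
\begin{equation}\label{eq:short}
\liminf_{s\searrow0}\Phi_s(k)\ge-C\tau^{3/2}.
\end{equation}

\emph{Step 3: general $k$.}
Let $k\in L^\infty(I\times\Omega)$, and divide $I$ into $n\ge T$ intervals $I_i$
of length $T/n$. Since $R$ acts pointwise in time,
$\Phi_s(k)=\sum_i\Phi_s(\chi_{I_i}k)$. By \eqref{eq:short},
\[
\liminf_{s\searrow0}\Phi_s(k)\ge-Cn(T/n)^{3/2},
\]
and the right-hand side tends to $0$ as $n\to\infty$. Finally, $\Phi_s$ is
Lipschitz continuous on $X$ with constant
$\sigma^{-1}\norm{u}_{C(\bar I,V^*)}+M$, independently of $s$. The claim
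therefore extends to all $k\in X$ by density.
\end{proof}

\subsection{Optimality system for the non-smooth problem}

The main theorem now follows from two choices of $k$.

\begin{theorem}\label{thm:main}
Let $(\bar z,\bar g)$ be a local solution of \eqref{eq:P}. There is a unique pair
$(u,\xi)\in H^1(I,V^*)\times L^\infty(I,V)$ such that, with
$q:=u+\sigma\Delta\xi$,
\begin{subequations}
\begin{gather}
\dot u=-\Delta\xi-j_1'(\bar z),\qquad u(T)=j_2'(\bar z(T)),\label{eq:a}\\
-\ddot{\bar g}+\bar g+\xi=0,\qquad\bar g(0)=0,\qquad\dot{\bar g}(T)=0,
\label{eq:b}
\end{gather}
where \eqref{eq:b} is meant in the weak sense \eqref{eq:xi}, and such that for
almost all $t\in I$
\begin{gather}
\langle q(t),\phi\,|\dot{\bar z}(t)|\rangle=0
\qquad\forall\phi\in C_0^\infty(\Omega),\label{eq:c}\\
\langle u(t),\xi(t)\rangle\ge\sigma\norm{\xi(t)}_V^2,\label{eq:d}\\
\langle q(t),\xi(t)\rangle\ge0.\label{eq:e}
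\end{gather}
\end{subequations}
For $p\in(1,\infty]$, we have $u\in W^{1,p}(I,V^*)$ if and only if
$j_1'(\bar z)\in L^p(I,V^*)$. This is always the case for $p\le2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:xi} and \eqref{eq:u} provide the only pair that satisfies
\eqref{eq:a} and \eqref{eq:b}. The assertion on $W^{1,p}$ follows from
\eqref{eq:a}, because $\Delta\xi\in L^\infty(I,V^*)$. For the remaining
conditions, let $E\subset I$ be measurable.

To prove \eqref{eq:c}, take $v:=\chi_E\,\phi\,|\dot{\bar z}|\in L^2(I,V)$ and
$k:=-\sigma\Delta v$. If $s\norm{\phi}_{L^\infty(\Omega)}<1$, then
$\dot{\bar z}+sv$ has the same sign as $\dot{\bar z}$, so
\[
\bar f+sk+\sigma\Delta(\dot{\bar z}+sv)=\bar\lambda
\in\partial|\dot{\bar z}+sv|.
\]
By \eqref{eq:R}, $v_s=v$, and therefore $\Phi_s(k)=\int_I\langle q,v\rangle\dt$.
Lemma~\ref{lem:key}, used for $\phi$ and $-\phi$, gives
$\int_E\langle q,\phi|\dot{\bar z}|\rangle\dt=0$. As $E$ is arbitrary, the
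integrand vanishes a.e. One null set serves for all $\phi$, since
$C_0^\infty(\Omega)$ is separable in the $C^1$-norm.

To prove \eqref{eq:e}, take $k:=-\chi_E(q+\sigma\Delta\xi)$. Outside $E$, both
$k$ and $v_s$ vanish. On $E$ we have $u=-k-2\sigma\Delta\xi$, and
$\langle k,v_s\rangle\ge\sigma\norm{v_s}_V^2$ by \eqref{eq:mono}. Hence, on $E$,
\begin{align*}
\langle u,v_s\rangle-\langle k,\xi\rangle
&=-\langle k,v_s\rangle+2\sigma(\xi,v_s)_V
+\langle q,\xi\rangle-\sigma\norm{\xi}_V^2\\
&\le\langle q,\xi\rangle-\sigma\norm{v_s-\xi}_V^2 .
\end{align*}
So $\Phi_s(k)\le\int_E\langle q,\xi\rangle\dt$ for all $s$. By
Lemma~\ref{lem:key}, this integral is nonnegative for every $E$, which proves
\eqref{eq:e}. Condition \eqref{eq:d} is the same inequality, since
$\langle q,\xi\rangle=\langle u,\xi\rangle-\sigma\norm{\xi}_V^2$.
\end{proof}

We compare the theorem and its proof with \cite{GW} in two remarks.

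\begin{remark}\label{rem:p}
For the tracking functional $j_1(z)=\frac12\norm{z-z_d}_{L^2(I,V)}^2$ with
$z_d\in L^\infty(I,V)$, Theorem~\ref{thm:main} gives $u\in W^{1,\infty}(I,V^*)$.
In \cite{GW}, however, $j_1$ and $j_2$ are only assumed to be continuously
differentiable and bounded below. This does not imply $u\in W^{1,p}(I,V^*)$ for
any $p>2$.

Indeed, let $\Omega=(0,1)$ and $j_2=0$, and let $j_1$ be the tracking functional
for some $z_d\in L^2(I,V)$ that lies in no $L^p(I,V)$ with $p>2$. Scale $z_d$ so
that $\norm{z_d}_{L^1(I,V)}\le2/L$. For $g\in U$, the truncation $\hat g$ of $g$
to $[-1,1]$ satisfies $\Sol(\hat g)=0$ and $|g-\hat g|\le g^2/4$. Since
$\norm{\cdot}_{V^*}\le\norm{\cdot}_{L^1(0,1)}$, estimate \eqref{eq:lip} gives
$\norm{\Sol(g)}_{C(\bar I,V)}\le\frac L4\norm{g}_U^2$. Thus
\[
J(\Sol(g),g)-J(0,0)\ge
\frac12\norm{g}_U^2-\norm{z_d}_{L^1(I,V)}\norm{\Sol(g)}_{C(\bar I,V)}\ge0,
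\]
and $(0,0)$ is a global solution. Here \eqref{eq:b} forces $\xi=0$, and
\eqref{eq:a} forces $\dot u=-\Delta z_d$, which is not in $L^p(I,V^*)$ for any
$p>2$.
\end{remark}

\begin{remark}
In \cite{GW}, condition \eqref{eq:d} is deduced from strong convergence in
$C(\bar I,V^*)$ of the regularized adjoint variables $u_\rho$, which in turn is
inferred from a priori bounds and embeddings. That step needs a further
argument, because the embedding of $W^{1,p}(I,V^*)$ into $C(\bar I,V^*)$ is not
compact. The proof above establishes \eqref{eq:d} without such a limit.
\end{remark}

\subsection{Additional complementarity conditions}

The formal computation in \cite[Section 5.1]{GW} predicts further conditions on
the set $\{\dot{\bar z}=0\}$. There, $\xi$ should vanish where
$|\bar\lambda|<1$, and $\bar\lambda\xi$ and $\bar\lambda q$ should be
nonnegative where $|\bar\lambda|=1$. The first statement is obtained in
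\cite[Section 5.5]{GW} under a convergence assumption, and the others are left
open. Lemma~\ref{lem:key} gives all of them, the one for the distribution $q$ in
weak form.

\begin{corollary}
The adjoint variables of Theorem~\ref{thm:main} satisfy
$\bar\lambda\xi=|\xi|$ a.e.\ on
$Z:=\{(t,x)\in I\times\Omega\mid\dot{\bar z}(t,x)=0\}$. Moreover,
$\int_I\langle q,v\rangle\dt\ge0$ for all $v\in L^1(I,V)$ with
$\bar\lambda v=|v|$ a.e.\ in $I\times\Omega$.
\end{corollary}

\begin{proof}
Take $k:=\chi_Z(\operatorname{sign}\xi-\bar\lambda)$. For $s\le1$ we have
$\bar\lambda+sk\in\partial|\dot{\bar z}|$, so $v_s=0$ by \eqref{eq:R}.
Lemma~\ref{lem:key} gives $\int_Z(|\xi|-\bar\lambda\xi)\dx\dt\le0$, and the
integrand is nonnegative. This proves the first claim.

For the second, take $k:=-\sigma\Delta v$. From $|\bar\lambda|\le1$ and
$\bar\lambda(\dot{\bar z}+sv)=|\dot{\bar z}|+s|v|\ge|\dot{\bar z}+sv|$ we get
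$\bar\lambda\in\partial|\dot{\bar z}+sv|$. As in the proof of \eqref{eq:c},
$\Phi_s(k)=\int_I\langle q,v\rangle\dt$, and Lemma~\ref{lem:key} applies.
\end{proof}

\section{Conclusion and outlook}

The optimality system of \cite{GW} follows from the two estimates of
Lemma~\ref{lem:R} and one explicit family of comparison controls. The argument
uses $\sigma>0$ and the density of the admissible variations in $L^1(I,V^*)$. It
therefore covers neither control constraints nor the rate-independent problem of
\cite{SWW}.

\end{document}
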